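\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Cm}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\calD}{\mathcal D}
\newcommand{\calL}{\mathcal L}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calT}{\mathcal T}
\newcommand{\calZ}{\mathcal Z}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Blind source separation for imaging\\ with strongly correlated sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bartels and Pinaud estimated the error of kurtosis-based source separation by the power $1/4$ of a measure of dependence and noise, for nearly decorrelated sources. We first prove a linear estimate, whose exponent is optimal, whose constants are independent of the dimension, and which does not require small correlations. We then obtain a global result for their main application, second harmonic imaging with speckle illumination. The sources are exactly the global maximizers of the kurtosis for every nonsingular speckle covariance, and the error due to noise and sampling is at most proportional to the condition number of this covariance. Finally, we show that FastICA converges to a source from almost every initial guess when the condition number is at most two, that this can fail for larger condition numbers, and that a spectral method recovers the sources in all cases.
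\end{abstract}

\section{Introduction}

The imaging methods of \cite{BPV25,BP} isolate the fields of individual scatterers by solving a Blind Source Separation (BSS) problem. They do so by optimizing the kurtosis, as in the FastICA and RobustICA algorithms \cite{fastICA,ZC} of Independent Component Analysis (ICA). The sources are not independent, since neighboring scatterers receive correlated illuminations. The main theorem of Bartels and Pinaud \cite[Theorem 2.1]{BP} addresses this point. It bounds the separation error by
\begin{equation}\label{old}
\mathcal O\big([M^{(s)}+M^{(n)}]^{1/4}\big),
\end{equation}
where $M^{(n)}$ measures the noise and $M^{(s)}$ the dependence of the sources, including their correlations. Both must be small, which leads to the condition that the scatterers be far apart compared with the correlation length of the illumination. The result is local, and \cite{BP} asks what becomes, for correlated complex sources, of the global convergence of FastICA established in \cite{douglas} for independent real ones.

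We have three objectives.

The first is to sharpen \eqref{old} for general sources. Theorem \ref{th:loc} bounds the error from above and below by cumulants computed after the correlation with the source of interest has been removed. In the setting of \cite{BP}, it replaces $1/4$ by the optimal exponent $1$. It also shows that two terms must be added to $M^{(s)}$.

The second, and principal, objective is a global result in the speckle regime of Second Harmonic Generation (SHG), where the sources are squares of a circular Gaussian field. Theorem \ref{th:glob} shows that the dependence of these sources causes \emph{no error at all}, however strong it is. The separation condition of \cite{BP} is therefore unnecessary. Correlations only affect the sensitivity to noise and sampling, and we find the optimal order of this sensitivity in terms of the condition number of the speckle covariance.

The third is the question of global convergence. Theorem \ref{th:alg} answers it in the SHG speckle regime, positively when the condition number is at most two, for any number of sources, and negatively in general. It also gives a spectral method that works without restriction on the condition number.

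Error bounds of linear type are known near an independent or orthogonally decomposable model, see \cite{AGHKT,AY} and, for other kinds of perturbations, \cite{BS,Schell}. The error there is controlled by the distance to that model, which is not small in our setting. Exact separation is known for particular dependent sources \cite{CC}, for uncorrelated sources with prescribed vanishing cumulants \cite{MZ,RSZ}, and for sources of constant modulus \cite{ACMA}. Caiafa \cite{Caiafa} observed that sources with linear conditional expectations are stationary points of many contrasts, and our first order criterion quantifies this idea. To our knowledge, no global result was available for correlated speckle sources.

Our proof identifies the kurtosis with a Schatten norm on a space spanned by rank-one matrices. Finding such matrices by maximizing other functionals was studied under near-orthogonality or randomness assumptions in \cite{FVD,KKP}. The convergence argument for FastICA follows the scheme of \cite{KP}. The spectral method uses simultaneous diagonalization \cite{LRA} in the manner of \cite{FOOBI,ACMA}; what is new is the eigenspace to which it is applied.

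Section \ref{BSS} sets up the problem and states the theorems. Section \ref{appli} applies them to the two imaging regimes of \cite{BP}. The proofs are in the appendices.

\section{Blind source separation}\label{BSS}

\paragraph{Notation.} We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm of vectors, matrices and tensors, and $\|\cdot\|_\op$ for the operator norm. Derivatives are taken in $\Cm^N\simeq\mathbb R^{2N}$, $N\geq2$. Critical points are counted on the unit sphere up to a phase factor, and
$$
\dist(w,w')=\arccos\frac{|(w,w')|}{\|w\|\|w'\|}.
$$
This is the distance of \cite{BP} after alignment of the phases. The letters $c,C,c_1,C_0,\dots$ denote positive absolute constants.

\subsection{Generalities}

The data are $x=As+n$, where $A\in\Cm^{N\times N}$ is invertible and $n$ is a noise. The sources have finite fourth moments, $\E\{|s_j|^2\}=1$, and $C^{(s)}=\E\{ss^*\}$ is invertible. We distinguish the expectation $\E$ of the model from the average $\hE$ applied to the data. Either may be empirical, and the setting of \cite{BP} is $\hE=\E$. Let
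$$
\cum(a,b,f,g)=\E\{ab\bar f\bar g\}-\E\{a\bar f\}\E\{b\bar g\}-\E\{a\bar g\}\E\{b\bar f\}-\E\{ab\}\E\{\bar f\bar g\},
$$
and $\cum(y)=\cum(y,y,y,y)$. We define $\widehat{\cum}$ in the same way with $\hE$, and set
$$
F_0(w)=\cum(w^*As),\qquad F(w)=\widehat{\cum}(w^*x),\qquad q(w)=\hE\{|w^*x|^2\}.
$$
The functional optimized in \cite{BP} is the kurtosis $K=F/q^2$.

Replacing $x$ by $Sx$ only replaces $K(w)$ by $K(S^*w)$. We may thus choose coordinates in which $AC^{(s)}A^*=I$. The kurtosis of the model is then $K_0(w)=F_0(w)/\|w\|^4$. The columns $w_1,\dots,w_N$ of $(A^{-1})^*$ are unit vectors, not orthogonal in general, and $w_j^*As=s_j$. These are the vectors to be estimated.

Noise and sampling enter only through
$$
\eta=\max_{\|w\|=1}|q(w)-1|+\max_{\|w\|=1}|F(w)-F_0(w)|.
$$
When $\eta\leq1/2$, the matrix that whitens $x$ has condition number at most $\sqrt3$, and changes $\sin\dist$ by at most this factor. Our estimates therefore also hold for the pre-whitened data of \cite{BP}. If $\hE=\E$ and $s,n$ are centered and independent, then $q(w)=\|w\|^2+\E\{|w^*n|^2\}$ and $F(w)-F_0(w)=\cum(w^*n)$. For fixed $N$ this gives $\eta=\mathcal O(M^{(n)})$, where $M^{(n)}=\max_j\E\{|n_j|^2+|n_j|^4\}$.

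\subsection{Local optimality result}

Assume that $\cum(s_1)\neq0$ and let $\gamma$ be its sign. Let $\calZ$ be the set of linear combinations $z$ of the sources such that $\E\{|z|^2\}=1$ and $\E\{z\bar s_1\}=0$. We introduce
\begin{align*}
\delta&=\max_{z\in\calZ}|\cum(z,s_1,s_1,s_1)|,\\
\mu&=\min_{z\in\calZ}\Big(|\cum(s_1)|-2\gamma\cum(z,s_1,z,s_1)-|\cum(z,z,s_1,s_1)|\Big),
\end{align*}
and $L=C_0\max(1,\max|K_0|)$, where $C_0$ is the absolute constant of Lemma \ref{lem:der}.

\begin{theorem}\label{th:loc}
Suppose that $\mu>0$ and $4\delta+L\eta\leq\mu^2/L$. Then $K$ has exactly one critical point $w_e$ in the set $\{\tan\dist(w,w_1)\leq\mu/L\}$. It is the unique maximizer of $\gamma K$ on this set, and
$$
\frac{4\delta-L\eta}{2L}\leq\tan\dist(w_e,w_1)\leq\frac{4\delta+L\eta}{2\mu}.
$$
\end{theorem}

The matrix $C^{(s)}$ need not be close to $I$. To compare with \eqref{old}, consider the case where it is, and let
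\begin{align*}
\widetilde M^{(s)}={}&\|C^{(s)}-I\|+\max_{j\neq1}|\cum(s_j,s_1,s_1,s_1)|\\
&+\max_{i,j\neq1}\big(|\cum(s_i,s_1,s_j,s_1)|+|\cum(s_i,s_j,s_1,s_1)|\big).
\end{align*}
When $\widetilde M^{(s)}$ is small, each $z\in\calZ$ is a combination of the $s_j-C^{(s)}_{j1}s_1$, $j\ne1$, with bounded coefficients. By multilinearity, $\delta=\mathcal O(\widetilde M^{(s)})$, $\mu=|\cum(s_1)|+\mathcal O(\widetilde M^{(s)})$ and $L=\mathcal O(1)$. In the setting of \cite{BP}, we thus obtain
\begin{equation}\label{new}
\dist(w_e,w_1)=\mathcal O\big(\widetilde M^{(s)}+M^{(n)}\big)
\end{equation}
when the right-hand side is small. Here the constants depend on $N$, on $|\cum(s_1)|$ and on the fourth moments.

The statement of \cite{BP} needs two amendments, both included in \eqref{new}. First, the optimizer is taken there over a hemisphere. Since $K$ is phase invariant, this excludes no direction, and the optimizer may belong to another source; a smaller neighborhood is required. Second, expanding the cumulants gives $\widetilde M^{(s)}=\mathcal O(M^{(s)}+M')$, with
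$$
M'=\max_{j\neq1}\big|\E\{s_j\bar s_1|s_1|^2\}-\E\{s_js_1\}\E\{\bar s_1^2\}\big|+\max_{j\neq1}|\E\{s_js_1\}|^2,
$$
and neither term of $M'$ can be dropped. For $N=2$, the condition $M^{(s)}=0$ means that $C^{(s)}=I$, $\E\{|s_1s_2|^2\}=1$ and $\E\{s_2^2\bar s_1^2\}=\E\{s_2^2\}\E\{\bar s_1^2\}$. It holds in both of the following noise-free examples.

(a) Let $s_1$ be uniform on the unit circle and $s_2=\bar s_1$. For $|a|^2+|b|^2=1$, the kurtosis of $as_1+bs_2$ is $-1-2|ab|^2$. Its only local minimizers have $|a|=|b|$.

(b) Let $s_1=Re^{i\phi_1}$ and $s_2=e^{i\phi_2}$, where $R$ takes two positive values, $\E\{R^2\}=1$ and $\E\{R^4\}\neq2$. Given $R$, let the phases have a density proportional to $1+\eps h(R)\cos(\phi_1-\phi_2)$, where $\E\{hR\}=0\neq\E\{hR^3\}$. Then $\mu=|\E\{R^4\}-2|$ and $\delta=\widetilde M^{(s)}=|\eps\E\{hR^3\}|/2$. By Theorem \ref{th:loc}, the error is exactly of order $|\eps|$. In particular, the exponent in \eqref{new} is optimal.

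\subsection{Global optimality results}

We now consider the SHG speckle sources of \cite{BPV25,BP},
\begin{equation}\label{shg}
s_j=W_j^2/\sqrt2,\qquad j=1,\dots,N,
\end{equation}
where $W$ is a centered circular Gaussian vector. Its covariance $\Gamma$ has unit diagonal and is otherwise an \emph{arbitrary} positive definite matrix. We have $C^{(s)}_{ij}=\Gamma_{ij}^2$, so the correlations may be as close to one as we wish. Let
$$
\kappa=\|\Gamma\|_\op\|\Gamma^{-1}\|_\op,\qquad K_*=4-\frac{8\kappa^2}{(1+\kappa^2)^2}.
$$

\begin{theorem}\label{th:glob}
Assume \eqref{shg}.

(i) The global maximizers of $K_0$ are exactly $w_1,\dots,w_N$. More precisely, $K_0(w_j)=4$ and, for all $w\neq0$,
\begin{equation}\label{growth}
4-K_0(w)\geq\frac{2}{3\kappa}\min_j\sin^2\dist(w,w_j).
\end{equation}
Every other critical point of $K_0$ satisfies $K_0\leq K_*$.

(ii) If $\eta\leq c_1\kappa^{-2}$, then $K$ has exactly $N$ critical points $\widehat w_1,\dots,\widehat w_N$ in the set $\{K\geq4-c_2\kappa^{-2}\}$. They are strict local maximizers, they include all global maximizers, and
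\begin{equation}\label{main}
\dist(\widehat w_j,w_j)\leq C\kappa\eta,\qquad j=1,\dots,N.
\end{equation}

(iii) For every $\kappa\geq1$, there is a model with $N=2$ in which $K_*$ is a critical value of $K_0$, and in which a Gaussian noise gives $\dist(\widehat w_1,w_1)\geq\kappa\eta/4$ for all small $\eta$.
\end{theorem}

Unlike \eqref{old}, estimate \eqref{main} has no additive term due to dependence. All the sources are obtained from the same functional, without deflation.

We turn to algorithms. With exact moments, $x_0=As$ and $y=w^*x_0$, the kurtosis-based FastICA iteration of \cite{fastICA} on the unit sphere is
$$
w^{m+1}=\Phi(w^m),\qquad\Phi=\frac{\nabla F_0}{\|\nabla F_0\|},\qquad\frac14\nabla F_0(w)=\E\{x_0\bar y|y|^2\}-2w.
$$
We also use the Hermitian operator $\calQ$ defined on complex symmetric matrices by
$$
(T,\calQ T)=\E\{|(T,x_0x_0^T)|^2\}-2\|T\|^2.
$$
It only involves the moments of $x_0$, and not the unknown matrices $A$ and $\Gamma$.

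\begin{theorem}\label{th:alg}
Assume \eqref{shg}.

(i) The sequence $w^m$ always converges. Its limit is one of the $w_j$ if $K_0(w^0)>K_*$. When $\kappa\leq2$, this holds for almost every $w^0$. When $\kappa\le2$ and $\eta\leq cN^{-2}$, the only local maximizers of $K$ are $\widehat w_1,\dots,\widehat w_N$.

(ii) There is a matrix $\Gamma$ with $N=12$ for which $K_0$ has a strict local maximizer that is none of the $w_j$ and attracts a nonempty open set of initial guesses.

(iii) For every $\Gamma$, the largest eigenvalue of $\calQ$ is $4$, with eigenspace $\calD=\mathrm{span}\{w_jw_j^T\}$. The other eigenvalues are at most $4-2\kappa^{-2}$. For almost all $T_1,T_2\in\calD$, the matrix $T_1T_2^{-1}$ has simple eigenvalues and its eigenvectors are $w_1,\dots,w_N$.
\end{theorem}

By (iii), two eigendecompositions give all the sources without an initial guess. We do not claim that the threshold $\kappa\le 2$, or the smallness conditions on $\eta$, are optimal.

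\section{Applications to imaging}\label{appli}

We refer to \cite[Section 3]{BP} for the measurement setting and for the reduction of the reflection matrix to a BSS problem. The scatterers are located at $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^2$.

\subsection{Separability in the speckle regime}

Here $W_j$ is the illumination at $\mathbf x_j$. For a stationary speckle with normalized spectral density $p$,
$$
\Gamma_{jl}=\int_{\mathbb R^2}e^{i\xi\cdot(\mathbf x_j-\mathbf x_l)}p(\xi)\,d\xi.
$$
A nontrivial exponential sum vanishes only on a null set, so $\Gamma$ is positive definite as soon as the points are distinct. Theorem \ref{th:glob} therefore applies to \emph{every} configuration of scatterers. The next result gives a sufficient number of illuminations.

\begin{proposition}\label{prop}
Assume \eqref{shg}. Let $n$ be a centered circular Gaussian vector independent of $s$, with $\nu=\|\E\{nn^*\}\|_\op\leq1$. Let $\hE$ be the average over $N_r\geq N$ independent realizations. Then
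$$
\E\{\eta\}\leq\nu+C(\eps+\eps^2),\qquad\eps=N(\log N_r)^{5/2}/\sqrt{N_r}.
$$
\end{proposition}

By Markov's inequality, if $\nu+\eps\leq c\kappa^{-2}$, then with probability at least $0.9$ all the errors in \eqref{main} are at most $C\kappa(\nu+\eps)$.

Consider for instance two scatterers at a distance $d$ much smaller than the correlation length $\ell_{c,\rm in}$, with $p$ uniform on a disk. Then $\kappa$ is of order $(\ell_{c,\rm in}/d)^2$, and the condition $d\gg\ell_{c,\rm in}$ of \cite{BP} is replaced by
$$
d\geq C\eta^{1/4}\ell_{c,\rm in}.
$$
Note that $\eta$ measures the noise after whitening, which amplifies a fixed physical noise as $d$ decreases. Moreover, this condition concerns the separation of the fields. The width of the peaks in the image formed afterwards is unchanged.

\subsection{Separability in the random geometrical optics regime}

In this regime the sources have modulus one. For $z\in\calZ$, we find $\cum(z,s_1,s_1,s_1)=-\E\{zs_1\}\E\{\bar s_1^2\}$. Hence $\delta\leq|\E\{s_1^2\}|$, whatever the random phases and the other scatterers. When $\E\{s_1^2\}=0$, we have $\delta=0$ and
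$$
\mu=\min_{z\in\calZ}\Big(1-2|\E\{zs_1\}|^2-|\E\{z^2\bar s_1^2\}|\Big),
$$
so that $w_1$ is an exact local minimizer of $K_0$ whenever this number is positive.

The formula displays two obstructions. If $s_is_j=s_1^2$ for some $i,j\ne1$, then $z\bar s_1$ is real for some $z\in\calZ$, and $\mu\leq0$. This is the three-scatterer resonance found in \cite{BP}. If $s_j=\bar s_1$, which for plane waves means $\mathbf x_j=-\mathbf x_1$, then $\mu\leq-1$. This is the situation of example (a).

\section{Conclusion}

For general sources, the error of kurtosis-based separation is linear in the noise and in one residual cumulant. For SHG speckle sources this cumulant vanishes, and the sources are the global maximizers at any distance between the scatterers. Our global results are limited to that regime, and the convergence of FastICA is proved for exact moments. The largest condition number that excludes spurious maximizers, and the behavior of the RobustICA line search, remain to be determined.

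\appendix

\section{Proof of Theorem \ref{th:loc}}

\begin{lemma}\label{lem:der}
There is an absolute constant $C_0\geq1$ such that, for $1\leq\|w\|\leq2$, we have $\|D^mK_0(w)\|_\op\leq L$ for $m\leq3$. If $\eta\leq1/2$, we also have $\|D^m(K-K_0)(w)\|_\op\leq L\eta$ for $m\leq2$.
\end{lemma}

\begin{proof}
Consider a real homogeneous polynomial of degree at most four. By the polarization formula, its derivatives on the ball of radius two are bounded by an absolute constant times its maximal modulus on the unit sphere. We apply this to $F_0$, $F-F_0$, $q$, $q_0=\|w\|^2$ and $q-q_0$. Since $q_0\ge 1$ and $q\geq1/2$, the result follows by differentiating $K_0=F_0/q_0^2$ and
\[
K-K_0=\frac{F-F_0}{q^2}+\frac{F_0\,(q_0-q)(q_0+q)}{q^2q_0^2}.\qedhere
\]
\end{proof}

For $v\in\Cm^N$ with $(w_1,v)=0$, let $f(v)=\gamma K(w_1+v)$ and $f_0(v)=\gamma K_0(w_1+v)$. We have $\tan\dist(w_1+v,w_1)=\|v\|$. Since $K$ is invariant under complex scaling, the critical points of $f$ correspond to those of $K$. The variable $z=v^*As$ runs over $\calZ$ as $v$ runs over the unit vectors, and
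\begin{align*}
K_0(w_1+v)={}&\cum(s_1)+4\Re\cum(z,s_1,s_1,s_1)+4\cum(z,s_1,z,s_1)\\
&+2\Re\cum(z,z,s_1,s_1)-2\cum(s_1)\|v\|^2+\mathcal O(\|v\|^3).
\end{align*}
Optimizing over the phase of $v$ gives
\begin{equation}\label{taylor}
\|\nabla f_0(0)\|=4\delta,\qquad\max_{\|v\|=1}D^2f_0(0)[v,v]=-4\mu.
\end{equation}
In particular $r=\mu/L\leq1/4$. The hypothesis reads $g:=4\delta+L\eta\leq\mu r$, and implies $\eta\leq1/16$ and $L\eta\leq\mu$. On the ball $\|v\|\leq r$, Lemma \ref{lem:der} yields
$$
D^2f\leq(-4\mu+Lr+L\eta)I\leq-2\mu I.
$$
Hence $f$ is strictly concave there, and $Df(v)[v]\leq g\|v\|-2\mu\|v\|^2$. This is negative when $\|v\|>g/(2\mu)$, and in particular on the boundary. The maximizer $v_e$ is therefore interior, is the only critical point, and satisfies $\|v_e\|\leq g/(2\mu)$. The lower bound follows from
$$
4\delta-L\eta\leq\|\nabla f(0)\|=\|\nabla f(0)-\nabla f(v_e)\|\leq2L\|v_e\|.
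$$

\section{Proof of Theorems \ref{th:glob} and \ref{th:alg}}

\subsection{Preliminaries}

Write $W_j=b_j^TZ$, where $Z$ is a standard circular Gaussian vector in $\Cm^N$. The $b_j$ are unit vectors. They are the columns of an invertible matrix $B$, whose squared singular values are the eigenvalues of $\Gamma$. If $w^*As=\sum_ja_js_j$, then
$$
w^*As=\frac{Z^TMZ}{\sqrt2},\qquad M=M(w)=\sum_ja_jb_jb_j^T=B\diag(a)B^T.
$$
For a tensor $\calT$ of order $m$, Wick's formula reads $\E\{|\calT(Z,\dots,Z)|^2\}=m!\,\|P\calT\|^2$, where $P$ is the orthogonal projection on symmetric tensors. The case $m=2$ shows that $w\mapsto M(w)$ is an antilinear isometry onto $\calL=\mathrm{span}\{b_jb_j^T\}$. We have $M(w_j)=b_jb_j^T$, and $M(w)$ has rank one only when $w$ is a multiple of some $w_j$.

Any symmetric matrix can be written $T=\sum_{i,j}\bar\theta_{ij}w_iw_j^T$ with $\theta$ symmetric. We associate with it the tensor
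$$
\calT=\sum_{i,j}\theta_{ij}\,b_i\otimes b_i\otimes b_j\otimes b_j,
$$
so that $\|\calT\|=\|T\|$ by the isometry. A prime denotes the exchange of the first and third factors.

\begin{lemma}\label{lem:Q}
We have $(T,\calQ T)=4(\calT,\calT')=4\|T\|^2-2\|\calT-\calT'\|^2$. In particular,
\begin{equation}\label{schatten}
F_0(w)=4\|MM^*\|^2=4\|M\|^4-2\|M\otimes M-(M\otimes M)'\|^2.
\end{equation}
\end{lemma}

\begin{proof}
The variable $(T,x_0x_0^T)=\sum\theta_{ij}s_is_j=\calT(Z,Z,Z,Z)/2$ has mean zero and second moment $6\|P\calT\|^2$. The tensor $\calT$ is invariant under the eight permutations that preserve the pairing $\{1,2\},\{3,4\}$. The other sixteen form the double coset of the transposition $(13)$. Hence
$$
6\|P\calT\|^2=6(\calT,P\calT)=2\|\calT\|^2+4(\calT,\calT'),
$$
which proves the first claim. For $T=ww^T$, we have $(T,\calQ T)=F_0(w)$, $\calT=M\otimes M$ and $(\calT,\calT')=\|MM^*\|^2$.
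\end{proof}

Fix a unit vector $w$. By Takagi's factorization, $M=U\diag(\sigma_k)U^T$ with $U$ unitary and $\sigma_1\geq\dots\geq\sigma_N\geq0$. Replacing $b_j$ by $U^*b_j$ does not change $\Gamma$, so we assume that $M=\diag(\sigma_k)$. With $t_k=\sigma_k^2$ and $\lambda=\sum_kt_k^2$,
$$
\sum_kt_k=1,\qquad K_0(w)=4\lambda,\qquad 1/N\leq\lambda\leq t_1.
$$
Thus $K_0\leq4$, with equality exactly at the $w_j$, and $L=4C_0$ is an absolute constant. The next lemma is the reason why our estimates do not depend on $N$. We denote by $b_{jk}$ the entries of $b_j$.

\begin{lemma}\label{lem:avg}
There are probability weights $\pi_j$ and numbers $\omega_k\in[1,\kappa]$ such that, with $\Omega=\sum_k\omega_kt_k\in[1,\kappa]$,
$$
\sum_j\pi_j|b_{jk}|^2=\omega_kt_k/\Omega,\qquad k=1,\dots,N.
$$
\end{lemma}

\begin{proof}
We have $B\diag(a)=M(B^T)^{-1}$. Comparing the norms of the rows gives $\sum_j|a_j|^2|b_{jk}|^2=t_k\omega_k/\|\Gamma\|_\op$, where $\omega_k/\|\Gamma\|_\op$ is the squared norm of row $k$ of $(B^T)^{-1}$. The latter lies between $\|\Gamma\|_\op^{-1}$ and $\|\Gamma^{-1}\|_\op$. Summing over $k$ gives $\|a\|^2=\Omega/\|\Gamma\|_\op$, and we take $\pi_j=|a_j|^2/\|a\|^2$.
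\end{proof}

We can now prove \eqref{growth}. The lemma gives $\sum_j\pi_j(1-|b_{j1}|^2)\leq\kappa(1-t_1)$, so that $1-|b_{j1}|^2\leq\kappa(1-t_1)$ for some $j$. Let $e_1$ be the first canonical vector. Comparing both $M$ and $b_jb_j^T$ with $e_1e_1^T$, we find
$$
\sin\dist(w,w_j)\leq\sqrt{1-t_1}+\sqrt{1-|b_{j1}|^4}\leq(1+\sqrt{2\kappa})\sqrt{1-t_1}\leq\sqrt{6\kappa(1-\lambda)},
$$
which is \eqref{growth}.

For the optimality conditions, we keep $\lambda$ fixed and set $G(Y)=\|YY^*\|^2-\lambda\|Y\|^4$ for $Y\in\calL$. Viewing $K_0$ as a function on $\calL$, we have
\begin{equation}\label{KG}
K_0(Y)-4\lambda=4G(Y)/\|Y\|^4,\qquad G(M)=0.
\end{equation}
For $H\in\calL$ and real $\tau$, the symmetry of $M$ and $H$ gives
$$
G(M+\tau H)=4\tau\Re(MM^*M-\lambda M,H)+\tau^2G_2(H)+\mathcal O(\tau^3),
$$
where
\begin{equation}\label{G2}
G_2(H)=4\|M^*H\|^2+2\Re\tr\big((M^*H)^2\big)-2\lambda\|H\|^2-4\lambda(\Re(M,H))^2.
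\end{equation}

\subsection{First order optimality condition}

\begin{lemma}\label{lem:first}
A critical point of $K_0$ that is none of the $w_j$ satisfies $K_0\leq K_*$.
\end{lemma}

\begin{proof}
Since $K_*\geq2$, we may assume that $1/2<\lambda<1$. Then $t_1>\lambda>t_k$ for $k\geq2$. At a critical point, $MM^*M-\lambda M$ is orthogonal to each $b_jb_j^T$, that is, $\sum_k\sigma_k(t_k-\lambda)b_{jk}^2=0$. Hence
$$
\sigma_1(t_1-\lambda)|b_{j1}|^2\leq\sigma_2\sum_{k\geq2}(\lambda-t_k)|b_{jk}|^2.
$$
We average with the weights $\pi_j$ and use $\sum_kt_k(\lambda-t_k)=0$ to obtain
$$
\sigma_1t_1(t_1-\lambda)\leq\kappa\sigma_2\sum_{k\geq2}t_k(\lambda-t_k)=\kappa\sigma_2t_1(t_1-\lambda).
$$
Thus $t_1\leq\kappa^2t_2\leq\kappa^2(1-t_1)$, so that $1/2<t_1\leq\kappa^2/(1+\kappa^2)$. It follows that
\[
\lambda\leq t_1^2+(1-t_1)^2\leq\frac{1+\kappa^4}{(1+\kappa^2)^2}=\frac{K_*}4.\qedhere
\]
\end{proof}

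\begin{lemma}\label{lem:rad}
For each source $s_j$, the quantities of Theorem \ref{th:loc} satisfy $\delta=0$ and $\mu\geq1/(3\kappa)$. Moreover, let $e$ be a unit vector orthogonal to $w_j$, and $\psi(\tau)=4-K_0(w_j+\tau e)$. Then
$$
\psi'(\tau)\geq\frac{\tau}{6\kappa}\qquad\text{for}\quad0\leq\tau\leq\frac1{20\sqrt\kappa}.
$$
\end{lemma}

\begin{proof}
By \eqref{schatten} and $\psi(0)=0$, there are tensors $X_1,X_2$ such that
$$
\psi(\tau)=\frac{\tau^2\|2X_1+\tau X_2\|^2}{(1+\tau^2)^2},\qquad\|X_2\|^2=4-K_0(e)\leq4.
$$
Let $\alpha=\|X_1\|$. Sending $\tau$ to zero in \eqref{growth} gives $\alpha^2\geq1/(6\kappa)$. Since $\psi'(0)=0$ and $\psi''(0)=8\alpha^2$, the first claim follows from \eqref{taylor}.

For $\tau>0$ in the stated range we have $\alpha\geq8\tau$, and so $\|2X_1+\tau X_2\|\geq7\alpha/4\geq14\tau$. Therefore $\psi(\tau)\geq\alpha^2\tau^2$ and
\[
\frac{\psi'(\tau)}{\psi(\tau)}\geq\frac2\tau-\frac4{14\tau}-4\tau\geq\frac1\tau.\qedhere
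\]
\end{proof}

\subsection{Second order optimality condition}

\begin{lemma}\label{lem:second}
Let $\kappa\leq2$. For every unit vector $w$, critical or not, there is $H\in\calL$ with $\|H\|=1$ and $G_2(H)\geq\lambda\min(\lambda,1-\lambda)$.
\end{lemma}

\begin{proof}
Let $p_j=\|M^*b_j\|^2=\sum_kt_k|b_{jk}|^2$ and $m_j=b_j^TM^*b_j$, so that $|m_j|^2\leq p_j$. We take $H_j=e^{i\phi_j}b_jb_j^T$, with the phase chosen to make $e^{i\phi_j}m_j$ real. With $\beta=\min(2,3-2\lambda)\geq1$, formula \eqref{G2} gives
$$
\tfrac12G_2(H_j)=2p_j+(1-2\lambda)|m_j|^2-\lambda\geq\beta p_j-\lambda.
$$
By Lemma \ref{lem:avg},
$$
\Omega\sum_j\pi_j(\beta p_j-\lambda)=(\beta-1)\lambda+\sum_k(\omega_k-1)t_k(\beta t_k-\lambda).
$$
In the last sum, the term $k=1$ is nonnegative since $t_1\geq\lambda$. The others are at least $-\lambda t_k$ since $0\leq\omega_k-1\leq1$. The right-hand side is thus at least
$$
(\beta-1)\lambda-\lambda(1-t_1)\geq\lambda(\beta-2+\lambda)=\lambda\min(\lambda,1-\lambda).
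$$
As $\Omega\leq2$, one of the $H_j$ has the required property.
\end{proof}

\subsection{Conclusion of the proof of Theorem \ref{th:glob}}

Part (i) consists of \eqref{growth} and Lemma \ref{lem:first}.

\paragraph{Part (ii).} Take $c_2=1/2000$ and $c_1=\min(c_2/L,1/(18L^2))$. By Lemma \ref{lem:rad}, Theorem \ref{th:loc} applies to every source. It gives strict local maximizers $\widehat w_j$ with
$$
\tan\dist(\widehat w_j,w_j)\leq\tfrac32L\kappa\eta\leq\frac1{12\kappa},\qquad K(\widehat w_j)\geq K(w_j)\geq4-c_2\kappa^{-2}.
$$
They are distinct because, for $i\neq j$,
$$
\sin^2\dist(w_i,w_j)=1-|\Gamma_{ij}|^4\geq1-|\Gamma_{ij}|\geq\|\Gamma^{-1}\|_\op^{-1}\geq1/\kappa.
$$

Let now $w$ be any critical point of $K$ with $K(w)\geq4-c_2\kappa^{-2}$. Then $4-K_0(w)\leq2c_2\kappa^{-2}$. By \eqref{growth}, $w$ is a multiple of some $w_j+\tau e$, with $e$ as in Lemma \ref{lem:rad} and $0\le\tau\leq1/(20\sqrt\kappa)$. Since $\nabla K$ vanishes there, Lemmas \ref{lem:der} and \ref{lem:rad} give $\tau/(6\kappa)\leq\psi'(\tau)\leq L\eta$. Hence $\tau\leq1/(3\kappa L)\leq\mu/L$, and $w=\widehat w_j$ by the uniqueness in Theorem \ref{th:loc}.

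\paragraph{Part (iii).} Let $N=2$ and $\Gamma_{12}=\rho=(\kappa-1)/(\kappa+1)$. Since $1-\lambda=2t_1t_2$,
$$
4-K_0=\frac{8|\det M|^2}{\|M\|^4}=\frac{8(1-\rho^2)^2}{(u+u^{-1}+2\rho^2\cos\phi)^2},\qquad\frac{a_2}{a_1}=ue^{i\phi}.
$$
The point $u=1$, $\phi=0$ is critical, with value $K_*$.

Let $e$ be a unit vector orthogonal to $w_1$, and $\tau\in\Cm$. For $w=w_1+\tau e$ we have $a_1=1+\mathcal O(|\tau|)$ and $|a_2|^2=|\tau|^2/(1-\rho^4)$. Thus $K_0=4-2\mu|\tau|^2+\mathcal O(|\tau|^3)$, with $\mu=8\kappa/(1+\kappa^2)$. Take $\hE=\E$ and $n=\sqrt{\eta/2}\,\xi\,(w_1+e)$, where $\xi$ is a standard circular Gaussian variable independent of $s$. This perturbation has size exactly $\eta$, and
$$
K(w_1+\tau e)=K_0(w_1+\tau e)\Big(1+\frac\eta2+\frac{\eta\,\Re\tau}{1+|\tau|^2}\Big)^{-2}.
$$
By the implicit function theorem, $\widehat w_1$ corresponds to $\tau=-2\eta/\mu+\mathcal O(\eta^2)$. We conclude by noting that $2/\mu>\kappa/4$.

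\subsection{Conclusion of the proof of Theorem \ref{th:alg}}

\paragraph{Convergence.} By \eqref{schatten}, $F_0/4$ is the fourth power of the Schatten $4$-norm of $M$. It is therefore convex, and $\nabla F_0\neq0$ on the sphere. For $w^+=\Phi(w)$, convexity gives
$$
K_0(w^+)-K_0(w)\geq\tfrac12\|\nabla F_0(w)\|\|w^+-w\|^2\geq\tfrac12\|\nabla K_0(w)\|\|w^+-w\|.
$$
The second inequality holds because $\nabla K_0(w)$ is the tangential part of $\|\nabla F_0(w)\|w^+$.

We use the following result \cite[Theorem 3.2]{AMA}. Let $\varphi$ be real analytic. A bounded sequence converges if, for some $\varsigma>0$ and all $m$,
$$
\varphi(w^m)-\varphi(w^{m+1})\geq\varsigma\|\nabla\varphi(w^m)\|\|w^{m+1}-w^m\|,
$$
and if $\varphi(w^{m+1})=\varphi(w^m)$ implies $w^{m+1}=w^m$. This applies to the polynomial $\varphi=(2\|w\|^2-3)F_0$, which has the same values and gradient as $-K_0$ on the sphere. The limit is a fixed point of $\Phi$, hence a critical point. If $K_0(w^0)>K_*$, it is one of the $w_j$ by Lemma \ref{lem:first}.

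\paragraph{Almost every initial guess.} At a critical point $w_*$, the differential $J$ of $\Phi$ is the compression of $D^2F_0/(4F_0)$ to the tangent space. It is symmetric and nonnegative, and the Hessian of $K_0$ on the sphere is $4F_0(J-I)$. Suppose that $\kappa\leq2$ and that $w_*$ is none of the $w_j$. By \eqref{KG} and Lemma \ref{lem:second}, $J$ has eigenvalues larger than one. Let $1+5\eps$ be the smallest of these, $E_u$ the sum of the corresponding eigenspaces, and $E_c=E_u^\perp$.

In a chart around $w_*$, the map $\Phi-J$ is $\eps$-Lipschitz on a small open ball $U$. Consider two orbits that stay in $U$, and split their difference as $\Delta_u+\Delta_c$. If $\|\Delta_u\|>\|\Delta_c\|$, then after one step
$$
\|\Delta_u^+\|\geq(1+3\eps)\|\Delta_u\|,\qquad\|\Delta_c^+\|\leq(1+2\eps)\|\Delta_u\|.
$$
The inequality thus persists and $\Delta_u$ grows geometrically, which is impossible. The points whose orbit stays in $U$ therefore lie on a Lipschitz graph over a subset of $E_c$, and form a null set. Countably many such balls cover the critical points other than the $w_j$. An orbit that converges to one of these points eventually stays in one of the balls.

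It remains to show that preimages of null sets under $\Phi$ are null. The second order term of $F_0/4$ in the direction $H$ is the sum of the first two terms of \eqref{G2}, which is at least $2\|M^*H\|^2$. Hence $D^2F_0$ is invertible whenever $M$ is, that is, when all the $a_j$ are nonzero. Since $\nabla F_0$ is homogeneous, $\Phi$ is a local diffeomorphism on this open set of full measure, and the claim follows.

\paragraph{Local maximizers of $K$.} Let $\kappa\leq2$, $\eta\leq cN^{-2}$, and let the unit vector $w$ be a local maximizer of $K$. By Lemma \ref{lem:der}, $\|\nabla K_0(w)\|\leq L\eta$ and $D^2K_0(w)\leq L\eta I$. From \eqref{KG},
$$
\tfrac12D^2K_0[H,H]=4G_2(H)-4\Re(M,H)\,DK_0[H].
$$
Lemma \ref{lem:second} then gives $\lambda\min(\lambda,1-\lambda)\leq2L\eta$. Since $\lambda\geq1/N$, for $c$ small enough this forces $\lambda>1/2$ and $1-\lambda\leq4L\eta$. Hence $K(w)\geq4-17L\eta$, and $w$ is one of the $\widehat w_j$ by Theorem \ref{th:glob}(ii). This completes part (i).

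\paragraph{Part (ii).} We index vectors by $\mathbb Z_{12}$ and set $S=\{1,2,3,5,8\}$. The sets $S$, $-S$ and $\{0,6\}$ partition $\mathbb Z_{12}$. Every nonzero residue belongs to $S+S$, since $1,\dots,11$ are respectively
$$
5+8,\ 1+1,\ 1+2,\ 1+3,\ 2+3,\ 1+5,\ 2+5,\ 3+5,\ 1+8,\ 2+8,\ 3+8.
$$
Let $d_k=1$ on $S$, $d_k=\eps$ on $\{0,6\}$, and $d_k=\eps^3$ on $-S$. The unit vectors with entries $b_{jk}=d_ke^{2\pi ijk/12}/\|d\|$ form a basis, and so define a positive definite $\Gamma$. By a discrete Fourier transform in $j$, the space $\calL$ has an orthonormal basis $(H_m)_{m\in\mathbb Z_{12}}$, where $(H_m)_{kl}$ is proportional to $d_kd_l$ if $k+l=m$ and vanishes otherwise.

Take $M=H_0$. The matrix $MM^*M$ has the same support as $M$, so it is orthogonal to $H_m$ for $m\neq0$, and $M$ is a critical point. As $\eps\to0$, we have $M\to(e_0e_0^T+e_6e_6^T)/\sqrt2$ and $\lambda\to1/2$. For $m\neq0$, the matrix $H_m$ tends to a matrix supported in $S\times S$, so that $M^*H_m\to0$. By \eqref{G2}, $G_2(H)\to-1$ uniformly over the unit matrices $H\in\calL$ orthogonal to $M$.

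For small $\eps$, $M$ is thus a strict local maximizer, with kurtosis close to $2$. Apart from the phase direction, the eigenvalues of $J$ lie in $[0,1)$, so this point is attracting.

\paragraph{Part (iii).} With the notation of Lemma \ref{lem:Q}, let $T_d=\sum_j\bar\theta_{jj}w_jw_j^T\in\calD$ and $\calT_d=\sum_j\theta_{jj}b_j^{\otimes4}$. Let $\Pi$ act on the second and third factors by fixing each $b_i\otimes b_i$ and sending $b_i\otimes b_j$ to zero for $i\neq j$. It is conjugate to an orthogonal projection by $B\otimes B$, so $\|\Pi\|_\op\leq\kappa$. Since $\Pi\calT=\calT_d$ and $\Pi\calT'=\calT'$,
$$
\|T-T_d\|=\|\calT'-\calT_d\|=\|\Pi(\calT'-\calT)\|\leq\kappa\|\calT-\calT'\|.
$$
By Lemma \ref{lem:Q}, the form $4\|T\|^2-(T,\calQ T)$ is at least $2\kappa^{-2}\|T-T_d\|^2$, and it vanishes on $\calD$. This proves the claims on the spectrum of $\calQ$.

Finally, with $V=(A^{-1})^*$, we have $T_l=VD_lV^T$ for diagonal matrices $D_1,D_2$. Hence $T_1T_2^{-1}=VD_1D_2^{-1}V^{-1}$. Outside a null set, $D_2$ is invertible and the diagonal entries of $D_1D_2^{-1}$ are distinct.

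\section{Proof of Proposition \ref{prop}}

We use two known inequalities. First, a polynomial $Y$ of degree $m\le 4$ in Gaussian variables satisfies $\|Y\|_{L^p}\leq Cp^{m/2}\|Y\|_{L^2}$ for $p\geq2$ \cite[Chapter 5]{Janson}. Second, independent centered Hermitian $d\times d$ matrices $S_l$, $d\geq2$, satisfy \cite[Theorem I]{Tropp}
$$
\E\Big\|\sum_lS_l\Big\|_\op\leq C\sqrt{\log d}\,\Big\|\sum_l\E S_l^2\Big\|_\op^{1/2}+C\log d\,\Big(\E\max_l\|S_l\|_\op^2\Big)^{1/2}.
$$

Let $X=xx^T$, viewed as a vector in the space of symmetric matrices. It has mean zero. For a unit symmetric $T$, expanding $x=x_0+n$ and using Lemma \ref{lem:Q} gives $\|(T,X)\|_{L^2}\leq\sqrt6+2+\sqrt2$. The first inequality yields $\|(T,X)\|_{L^4}\leq C$ and $(\E\|x\|^p)^{1/p}\leq Cp\sqrt N$. By the Cauchy--Schwarz inequality, and by taking $p=8+\log N_r$ for the samples $x^{(l)}$, we get
$$
\big\|\E\{\|X\|^2XX^*\}\big\|_\op\leq CN^2,\qquad\E\max_{l\leq N_r}\|x^{(l)}\|^8\leq CN^4(\log N_r)^8.
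$$
The second inequality then shows that $\Delta_4=\|\hE\{XX^*\}-\E\{XX^*\}\|_\op$ has mean at most $C(\eps+\eps^2)$.

The second order error $\Delta_2=\|\hE\{xx^*\}-\E\{xx^*\}\|+\|\hE\{X\}\|$ satisfies $\E\{\Delta_2^2\}\leq4\E\{\|x\|^4\}/N_r\leq C\eps^2$. Since Gaussian noise does not contribute to the cumulant,
$$
\eta\leq\nu+\Delta_4+C(\Delta_2+\Delta_2^2),
$$
and the proposition follows by taking expectations.

\end{document}
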